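# The Price of a Read: Rate Versus Coverage Depth for Random Access in DNA Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random access coverage depth problem, data occupying $k$ DNA strands is encoded into $n$ strands. These are read uniformly at random, without noise, until a requested unit of data can be decoded. Uncoded storage needs $k$ reads in expectation. We study how far this number can be lowered at a given rate $R=k/n$, and prove three results about one explicit function $T^*(R)$. First, every scalar linear code, over any finite field and of any length, needs at least $T^*(R)k$ expected reads on average over the information strands. At rate $1/2$ this is more than $0.895k$, and we raise it to $0.915k$ for systematic scalar linear codes. Second, if the requested units are records much shorter than a strand, explicit systematic array codes approach $T^*(R)k$ at every rate. Third, for $R\ge 4/5$ no systematic code, linear or not, does better. Hence, for systematic storage of short records at these rates, the optimal expected number of reads is exactly $\left(1-\frac12\rho^2(1-\rho)\right)k$, where $\rho=1/R-1$.

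## I. Introduction

A DNA storage system pays for its data twice. It pays once at synthesis, in proportion to the number of strands written. It pays again at every retrieval, in proportion to the number of reads sequenced. Redundancy raises the first cost and can lower the second. For retrieval of all the data, this tradeoff was studied in [1], [2], and MDS codes are optimal in the noiseless channel [1].

Much less is known when a single unit of data is requested. Bar-Lev, Sabary, Gabrys, and Yaakobi [1] showed that uncoded storage and systematic MDS codes both need $k$ reads in expectation, while some other codes need fewer. At rate $1/2$ they left a wide gap, between a lower bound of about $0.61k$ and a construction needing about $0.95k$. Later work reached about $0.79k$ by letting the rate vanish [8], [9]. Since synthesis is expensive, a designer needs to know what can be gained at a fixed rate.

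This paper gives a single curve that governs this question in two settings. In the original setting, where a whole strand is requested, the curve is a lower bound for all scalar linear codes. It shows that most of the gap at rate $1/2$ was on the side of the lower bound. In the second setting, each strand holds many records and one record is requested. There the curve is achievable at every rate, and it is optimal among all systematic codes of rate at least $4/5$. To our knowledge, this is the first exact rate–coverage tradeoff for single-unit random access over an interval of rates.

Section II gives the model and two basic identities. Section III states the problems, reviews related work, and summarizes the results. Section IV treats scalar linear codes, Section V presents the construction, and Section VI treats arbitrary systematic codes. Section VII lists what remains open.

## II. Definitions and Channel Model

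Let $\mathcal Q$ be an alphabet of size $q\ge2$. The data is a vector $(u_1,\ldots,u_K)\in\mathcal Q^K$, whose entries are called *records*. An $(n,K,\ell)$ *code* $\mathcal C$ is an injective map from the data to $n$ strands $\mathbf x_1,\ldots,\mathbf x_n\in\mathcal Q^\ell$. We write
$$k=K/\ell,\qquad R=k/n,\qquad \rho=1/R-1,$$
so $k$ is the size of the data measured in strands. For $\ell=1$ a record is a whole strand, and this is the model of [1].

**Definition 1.** A set $A\subseteq[n]$ is a *retrieval set* of $u_i$ if $u_i$ is a function of $\mathbf x_A=(\mathbf x_a)_{a\in A}$. The code is *systematic* if every record has a retrieval set of size one. It is *linear* if $\mathcal Q=\mathbb F_q$ and the encoder is linear, and *scalar linear* if in addition $\ell=1$.

Each read returns an independent, uniformly chosen strand together with its index, without errors. Let $\tau_i$ be the number of reads until the observed indices form a retrieval set of $u_i$, and let
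$$T_{\max}=\max_i\mathbb E[\tau_i],\qquad T_{\rm avg}=\frac1K\sum_i\mathbb E[\tau_i].$$
Our lower bounds are stated for $T_{\rm avg}$, so they also hold for $T_{\max}$.

Write $\bar p=1-p$ and $y_+=\max\{y,0\}$. Let $A_p$ be a random set containing each index independently with probability $p$, and let $z_i(p)$ be the probability that $A_p$ is a retrieval set of $u_i$.

**Claim 1.** For every code and every record,
$$\frac{\mathbb E[\tau_i]}{n}=\int_0^1\frac{1-z_i(p)}{\bar p}\,dp .$$

*Proof.* Let the reads arrive as a Poisson process of rate $n$. The expected retrieval time is then $\mathbb E[\tau_i]/n$. The set observed by time $t$ is distributed as $A_p$ with $p=1-e^{-t}$. Integrate the failure probability over $t$. ∎

Now take the data to be uniform, and let $H$ denote entropy to base $q$. Define
$$h(p)=\mathbb E[H(\mathbf x_{A_p})],\qquad D(p)=h(p)-p\,h'(p).$$
Here the entropy is computed for each fixed set and then averaged over $A_p$. For a scalar linear code, $H(\mathbf x_A)$ is the rank of the generator matrix columns indexed by $A$. We will use the standard identity
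$$p\,\frac{d}{dp}\mathbb E[\varphi(A_p)]=\mathbb E\sum_{a\in A_p}\big(\varphi(A_p)-\varphi(A_p\setminus\{a\})\big),\tag{1}$$
which holds for every set function $\varphi$.

**Claim 2.** For $0<\alpha\le1$,
$$\int_\alpha^1\frac{D(p)}{p^2}\,dp=\frac{h(\alpha)}{\alpha}-K,\qquad\text{and}\qquad \int_0^1\frac{D(p)}{p^2}\,dp\le\rho K.$$

*Proof.* We have $(h/p)'=-D/p^2$ and $h(1)=K$. As $\alpha\to0$, the ratio $h(\alpha)/\alpha$ tends to $\sum_aH(\mathbf x_a)\le n\ell=(1+\rho)K$. ∎

## III. The Rate–Coverage Tradeoff

### A. Problems Definition

**Problem 1 (The strand tradeoff).** Given $R$, find the infimum of $T_{\max}/k$ over codes of rate at least $R$ with $\ell=1$.

**Problem 2 (The record tradeoff).** Given $R$, find the same infimum when $\ell$ is unrestricted.

Both problems may be restricted to a class of codes, such as linear or systematic codes. Our results are expressed through the following function.

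**Definition 2.** For $0<R\le1$, let $\theta=\theta(R)\in(0,1]$ be the solution of
$$\sum_{m\ge1}(1-m\theta)_+^{\,m}=\rho,\tag{2}$$
and define
$$T^*(R)=\frac1R\int_0^1(1-p)^{\lfloor p/\theta\rfloor}\,dp.\tag{3}$$

The left side of (2) is continuous and decreases strictly from $\infty$ to $0$, so $\theta$ is well defined. For $R\ge2/3$ we have $\theta=1-\rho$, and
$$T^*(R)=(1+\rho)\left(1-\rho+\tfrac12\rho^2\right)=1-\tfrac12\rho^2(1-\rho).\tag{4}$$
As $R\to0$, dominated convergence shows that both $\sqrt\theta/R$ and $\theta^{-1/2}$ times the integral in (3) tend to $\int_0^\infty e^{-y^2}dy$. Hence $T^*(R)\to\pi/4$.

### B. Related Work

In [1] it was proved that $T_{\max}\ge(k+1)/2$, and that for large $k$ the ratio $T_{\max}/k$ is asymptotically at least
$$\frac1R+\frac{1-R}{R^2}\ln(1-R).\tag{5}$$
Wang and Yaakobi [7] refined the finite-length bound and deduced that the simple parity code is optimal for $n=k+1$. Construction 1 of [1] is a systematic scalar linear code of rate $1/2$. Its normalized expectation was studied in [4] and tends to $(8\sqrt3\pi-18)/27\approx0.9456$ [5].

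Gruica et al. [3] showed that the retrieval expectations of the $n$ coordinates of a linear code average to $k$. A coordinatewise relation between a code and its dual appears in [11]. Cao and Kiah [10] optimized the sampling ratio of systematic MDS codes.

With no constraint on the rate, Boruchovsky et al. [6] obtained $\pi^2/12$. Hofmeister, Bitar, and Yaakobi [8] obtained about $0.7869$ from fountain codes, and proved a lower bound of $\pi/4$ for binary fully symmetric codes under peeling decoding. Bar-Lev, Elishco, and Gabrys [9] extended this bound to optimal decoding of symmetric ensembles with bounded column weight. These $\pi/4$ bounds do not depend on the rate.

Our proofs use several earlier ideas. Probing a code by appending unit vectors appears in [9]. Expressing the second derivative of an expected matroid rank through parallel classes is due to Dughmi, Roughgarden, and Yan [12]. The dependence on the rate comes from an additional integrality step. The thresholds in our construction are in the spirit of priority encoding transmission [13]. The quantity $D(p)$ is the expectation of Han's dual total correlation [14]. Our exact converse relies on the correlation inequalities of Harris [15] and Gladkov [16].

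### C. Main Contributions

**The strand tradeoff (Problem 1).**

1. Every scalar linear code satisfies $T_{\rm avg}\ge T^*(R)k$ (Theorem 1).
2. Systematic scalar linear codes also satisfy a dual bound, and at rate $1/2$ they satisfy $T_{\rm avg}\ge\frac{703}{768}k$ (Theorem 2). Thus Construction 1 of [1] is asymptotically within $3.4\%$ of the best code of its class and rate.

**The record tradeoff (Problem 2).**

1. Systematic linear codes approach $T^*(R)$ at every rate and over every finite field, as $\ell$ grows (Theorem 3).
2. Every systematic code, linear or not, satisfies $T_{\rm avg}\ge(1+\rho)(\sqrt{1+\rho^2}-\rho)k$ (Theorem 4).
3. For $R\ge4/5$, every systematic code satisfies $T_{\rm avg}\ge T^*(R)k$ (Theorem 5). This solves Problem 2 for systematic codes at these rates (Corollary 1).

Theorems 4 and 5 include the case $\ell=1$. We do not determine the exact answer to Problem 1. The table compares the normalized bounds, truncated to three decimals.

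| $R$ | $1/5$ | $1/3$ | $1/2$ | $2/3$ | $4/5$ |
|---|---|---|---|---|---|
| Lower bound (5) from [1] | 0.537 | 0.567 | 0.613 | 0.676 | 0.747 |
| Lower bound, all systematic codes | 0.615 | 0.708 | 0.828 | 0.927 | 0.976 |
| $T^*(R)$: lower bound for scalar linear codes, achievable for records | 0.826 | 0.855 | 0.895 | 0.937 | 0.976 |
| Lower bound, systematic scalar linear codes | 0.826 | 0.855 | 0.915 | 0.963 | 0.989 |

## IV. The Strand Tradeoff: Scalar Linear Codes

In this section $\ell=1$ and $K=k$. The record $u_i$ is retrievable from $A$ if and only if the unit vector $\mathbf e_i$ lies in the span of the columns indexed by $A$.

### A. A Lower Bound at Every Rate

By Claim 2, the redundancy limits the size of $D$. The next lemma shows that $D$ must be large whenever retrieval is likely. It compares the code with an $m$-fold repetition code.

**Lemma 1.** For every scalar linear code, every $0<p<1$, and every integer $m\ge0$,
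$$D(p)+\frac{mp}{\bar p}\sum_{i=1}^k\big(1-z_i(p)\big)\ \ge\ k\,(1-\bar p^{\,m}).$$

*Proof.* Form a list consisting of the $n$ columns and of $m$ extra copies of each $\mathbf e_i$. Give each column $v$ the sign $\varepsilon_v=1$ and each extra copy the sign $\varepsilon_v=-1$.

Put $t_0=-\ln\bar p$. For $0\le t\le t_0$, let $B_t$ be the random sublist that independently omits each column with probability $e^{-t}$ and each extra copy with probability $e^{t-t_0}$. The derivative of the omission probability of $v$ is $-\varepsilon_v$ times that probability. Hence, for every function $\varphi$ of the sublist,
$$\frac{d}{dt}\mathbb E[\varphi(B_t)]=\mathbb E\sum_v\varepsilon_v\big(\varphi(B_t\cup\{v\})-\varphi(B_t)\big).\tag{6}$$

Let $F(t)=\mathbb E[\operatorname{rank}B_t]$. Partition the list elements outside $\operatorname{span}B_t$ into classes, placing two elements in the same class if they are proportional modulo $\operatorname{span}B_t$. For a class $P$, let $w_P=\sum_{v\in P}\varepsilon_v$.

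Adding an element of $P$ raises the rank by one and brings exactly the class $P$ into the span. Applying (6) first to the rank, and then to $\varphi(B)=\sum_{v\notin\operatorname{span}B}\varepsilon_v$, gives
$$F'(t)=\mathbb E\sum_Pw_P,\qquad F''(t)=-\mathbb E\sum_Pw_P^2.$$
Each $w_P$ is an integer, so $w_P^2\ge w_P$. Therefore $F''+F'\le0$, which means that $e^tF'(t)$ is nonincreasing. It follows that
$$F(t_0)-F(0)\ge\int_0^{t_0}e^{t_0-t}F'(t_0)\,dt=\frac p{\bar p}\,F'(t_0).$$

At $t=0$ only extra copies are present, so $F(0)=k(1-\bar p^{\,m})$. At $t=t_0$ only columns are present, so
$$F(t_0)=h(p),\qquad F'(t_0)=\bar p\,h'(p)-m\sum_i\big(1-z_i(p)\big).$$
Substituting these values proves the lemma. ∎

**Lemma 2.** Let $\theta>0$, $0<p<1$, and $M=\lfloor p/\theta\rfloor$. For every scalar linear code,
$$\frac1k\sum_{i=1}^k\frac{1-z_i(p)}{\bar p}+\frac{\theta D(p)}{kp^2}\ \ge\ \bar p^{\,M}+\theta\sum_{m=1}^Mm\,\bar p^{\,m-1}\ =\ 1-\sum_{m\ge1}(p-m\theta)_+\,\bar p^{\,m-1}.\tag{7}$$

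*Proof.* Write $p/\theta=M+\lambda$ with $0\le\lambda<1$. Average Lemma 1 for $m=M$ and $m=M+1$ with weights $1-\lambda$ and $\lambda$, and multiply by $\theta/(kp^2)$. The left side becomes the left side of (7). The right side becomes
$$\frac\theta p\left(\sum_{m=1}^M\bar p^{\,m-1}+\lambda\bar p^{\,M}\right)=\bar p^{\,M}+\frac\theta p\left(\sum_{m=1}^M\bar p^{\,m-1}-M\bar p^{\,M}\right).$$
The last bracket equals $p\sum_{m=1}^Mm\bar p^{\,m-1}$, which gives the inequality. The equality in (7) follows from $\bar p^{\,M}=1-p\sum_{m=1}^M\bar p^{\,m-1}$. ∎

**Theorem 1.** Every scalar linear code of rate $R$ satisfies $T_{\rm avg}\ge T^*(R)\,k$.

*Proof.* Integrate (7) over $p\in(0,1)$ with $\theta=\theta(R)$. By Claims 1 and 2, the left side integrates to at most $T_{\rm avg}/n+\theta\rho$. By (2) and (3), the middle expression integrates to
$$R\,T^*(R)+\theta\sum_{m\ge1}(1-m\theta)_+^{\,m}=R\,T^*(R)+\theta\rho.$$
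Hence $T_{\rm avg}\ge nR\,T^*(R)=k\,T^*(R)$. ∎

### B. Systematic Codes and Duality

The dual of a systematic code is systematic on the parity positions. We can therefore apply Lemma 2 to both codes.

**Theorem 2.** Let $\mathcal C$ be a systematic scalar linear code of rate $R<1$.

1. $T_{\rm avg}\ge\big(1-\rho^2\,(1-T^*(1-R))\big)\,k$.
2. If $R=1/2$, then $T_{\rm avg}\ge\frac{703}{768}\,k>0.915k$.

*Proof.* After permuting and scaling columns, the generator matrix is $(I\mid P)$. Let $\mathcal C^\perp$ be generated by $(-P^{\mathsf T}\mid I)$, and put $r=n-k$.

Let $c_j(p)$ be the probability that column $j$ lies outside the span of the columns in $A_p\setminus\{j\}$. Then $h'=\sum_jc_j$, and $1-z_i=\bar p\,c_i$ for $i\le k$. The rank of a set $A$ in the dual is $|A|+\operatorname{rank}([n]\setminus A)-k$. As in [11], this gives
$$c_j^\perp(\bar p)=1-c_j(p),\qquad h^\perp(\bar p)=h(p)+n\bar p-k.$$

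For the first part, Claim 1 and the identity $\sum_j\int_0^1c_j=k$ give
$$\frac{kT_{\rm avg}}n=\sum_{i\le k}\int_0^1c_i,\qquad \frac{rT^\perp_{\rm avg}}n=\sum_{j>k}\int_0^1(1-c_j)=r-k+\frac{kT_{\rm avg}}n.$$
Thus $kT_{\rm avg}=rT^\perp_{\rm avg}+k^2-r^2$. Now apply Theorem 1 to $\mathcal C^\perp$, which has rate $1-R$.

For the second part, note that $h^\perp(\frac12)=h(\frac12)$ and that
$$\sum_{m\ge1}\int_{1/2}^1\left(p-\frac m4\right)_+\bar p^{\,m-1}dp=\frac14+\frac1{48}+\frac1{3072}=\frac{833}{3072}.$$
Integrate (7) with $\theta=1/4$ over $(\frac12,1)$, for both $\mathcal C$ and $\mathcal C^\perp$, and use Claim 2 with $\alpha=1/2$. This shows that each of the quantities
$$\sum_{i\le k}\int_{1/2}^1(1-c_i)\qquad\text{and}\qquad\sum_{j>k}\int_0^{1/2}c_j$$
is at most $\frac14\big(2h(\frac12)-k\big)+\frac{833}{3072}k$.

The second quantity equals $h(\frac12)-\sum_{i\le k}\int_0^{1/2}c_i$. When the two inequalities are added, $h(\frac12)$ cancels, and we obtain
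$$k-\sum_{i\le k}\int_0^1c_i\le\frac{833}{1536}\,k.$$
Since $T_{\rm avg}=2\sum_{i\le k}\int_0^1c_i$, the result follows. ∎

## V. The Record Tradeoff: A Construction at Every Rate

The integrand in (3) suggests a design. Every record is assigned a list of strands. It should be retrievable from the first of them immediately, and from one more of them each time a further fraction $\theta$ of the pool has been seen.

Plain copies would waste space, since by then many of the records assigned to a strand are already known. Each strand therefore stores only enough parity to fill in the missing ones.

**Construction 1.** Fix integers $0\le M<n$ and $1=\sigma_0\le\sigma_1\le\cdots\le\sigma_M\le n$. Index the records by the tuples $(a_0,\ldots,a_M)$ of distinct elements of $[n]$, so that $K=n(n-1)\cdots(n-M)$.

For $a\in[n]$ and $0\le m\le M$, let $U_{a,m}$ be the vector of the $K/n$ records with $a_m=a$. Put
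$$d_m=\frac Kn\cdot\frac{\binom{n-\sigma_m}{m}}{\binom{n-1}{m}}.$$
This is the number of tuples with $a_m=a$ whose entries $a_0,\ldots,a_{m-1}$ avoid a given $\sigma_m$-set containing $a$. In particular, it is an integer.

Over a field of size at least $K/n$, let $V_m$ be a $d_m\times(K/n)$ Vandermonde matrix with distinct evaluation points. Strand $a$ is
$$\mathbf x_a=\big(U_{a,0},\ V_1U_{a,1},\ \ldots,\ V_MU_{a,M}\big).$$

The code is linear and systematic. Its strand length is $\ell=\sum_md_m$, and its rate $R_n$ satisfies
$$\frac1{R_n}=\sum_{m=0}^M\frac{\binom{n-\sigma_m}{m}}{\binom{n-1}{m}}.\tag{8}$$

**Claim 3.** If $|A|\ge\sigma_m$ and $A$ meets $\{a_0,\ldots,a_m\}$, then $A$ is a retrieval set of the record $(a_0,\ldots,a_M)$.

*Proof.* We use induction on $m$, the case $m=0$ being clear. Let $|A|\ge\sigma_m$ and $a\in A$. By induction, every record of $U_{a,m}$ whose first $m$ indices meet $A$ is known. At most $d_m$ records of $U_{a,m}$ remain. Any $d_m$ columns of $V_m$ are independent, so $V_mU_{a,m}$ determines these records. ∎

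**Example 1.** Take $n=5$, $M=1$, and $\sigma_1=3$ over $\mathbb F_4$. There are $20$ records, and each strand holds four records and two parity symbols. Thus $k=10/3$ and $R=2/3$.

After $j$ distinct strands have been seen, the next new one takes $5/(5-j)$ reads on average. For $j=0,\ldots,4$, a given record is still unknown with probability at most $1,\frac45,\frac35,\frac1{10},0$, respectively. Hence $T_{\max}\le3+\frac14=0.975k$.

**Theorem 3.** For every $0<R<1$ and every finite field, there is a sequence of systematic linear codes with rates $R_n\ge R$, $R_n\to R$, and
$$\limsup_{n\to\infty}\frac{T_{\max}}k\le T^*(R).$$

*Proof.* Let $\theta=\theta(R)$, and let $M$ be the largest integer with $M\theta<1$. Use Construction 1 with $\sigma_m=1+\lceil m\theta(n-1)\rceil$.

If the given field is too small, work over an extension of degree $e$ and regard each symbol as $e$ records. This multiplies $K$ and $\ell$ by $e$, and preserves $k$ and Claim 3.

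The $m$-th term of (8) is at most $\big(\frac{n-\sigma_m}{n-1}\big)^m\le(1-m\theta)^m$, and it converges to $(1-m\theta)^m$. By (2), we get $R_n\ge R$ and $R_n\to R$.

Fix $p\in(0,1)$ that is not a multiple of $\theta$, and let $m=\lfloor p/\theta\rfloor\le M$. Retrieval of a record can fail only if its index $a_0$ is not in $A_p$. By Claim 3,
$$\frac{1-z_i(p)}{\bar p}\le\min\Big\{1,\ \bar p^{\,m}+P\big[\,|A_p|<\sigma_m\ \big|\ a_0\notin A_p\big]\Big\}.$$
The right side is the same for all records. Since $\sigma_m/n\to m\theta<p$, it tends to $\bar p^{\,m}$. Claim 1 and dominated convergence give $\limsup T_{\max}/n\le R\,T^*(R)$. ∎

**Remark 1.** The strand length in Theorem 3 is $O(n^M\log n)$, but it need not grow with the amount of data. For a desired accuracy, fix one code and use many independent copies of it, as in the block codes of [1]. By Claim 1, this preserves $\ell$, the rate, and $T_{\max}/k$.

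## VI. The Record Tradeoff: Arbitrary Systematic Codes

Lemma 1 used the fact that a column is a single vector, so it does not apply to long strands or to nonlinear codes. We replace it by an entropy bound that charges each record separately. What remains is a question about a single monotone family of sets.

### A. Preliminary Results

Let $\mathcal F$ be an up-closed family of sets with $\emptyset\notin\mathcal F$. For $A\in\mathcal F$, the *pivotal set* of $A$ is
$$J(A)=\{a\in A:\ A\setminus\{a\}\notin\mathcal F\}.$$
We call $A\in\mathcal F$ *robust* if $J(A)=\emptyset$. If $A\in\mathcal F$ and $A\subseteq A'$, then $J(A')\subseteq J(A)$.

**Lemma 3.** For every code, $D(p)$ is at least the expected number of records for which $A_p$ is a robust retrieval set.

*Proof.* Fix $A$, and let $S$ be the set of records for which $A$ is a robust retrieval set. For $B=A$, and for each $B=A\setminus\{a\}$, we have $H(\mathbf x_B)=|S|+H(\mathbf x_B\mid u_S)$. Hence
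$$H(\mathbf x_A)-\sum_{a\in A}\big(H(\mathbf x_A)-H(\mathbf x_{A\setminus\{a\}})\big)=|S|+H(\mathbf x_A\mid u_S)-\sum_{a\in A}H(\mathbf x_a\mid\mathbf x_{A\setminus\{a\}},u_S).$$
By the chain rule, the right side is at least $|S|$. By (1), the expectation of the left side at $A=A_p$ is $D(p)$. ∎

For a family $\mathcal F$ as above, define
$$g(p)=P[A_p\in\mathcal F],\qquad b(p)=P[A_p\in\mathcal F\text{ and }J(A_p)=\emptyset].$$
Applying (1) to the indicator of $\mathcal F$ gives
$$p\,g'(p)=\mathbb E\big[\,|J(A_p)|\,;\,A_p\in\mathcal F\,\big].\tag{9}$$
For $0<\theta\le1$, put
$$\Phi_\theta(\mathcal F)=\int_\theta^1\left[\Big(1-\frac\theta p\Big)(g-p)-\frac{\theta\,\bar p\,b}{p^2}\right]dp.$$

**Lemma 4.** For every systematic code and every $0<\theta\le1$,
$$1-\frac{T_{\rm avg}}n\le\theta\rho+\frac{(1-\theta)^2}2+\sup_{\mathcal F}\Phi_\theta(\mathcal F).$$

*Proof.* Fix a record $u_i$ with retrieval set $\{a_0\}$. Let $\mathcal F$ be the family of its retrieval sets contained in the ground set $[n]\setminus\{a_0\}$. Then $z_i=p+\bar p\,g$, so Claim 1 gives $1-\mathbb E[\tau_i]/n=\int_0^1g$.

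A set containing $a_0$ is a robust retrieval set exactly when the rest of it belongs to $\mathcal F$. A set avoiding $a_0$ is one exactly when it is robust in $\mathcal F$. So $A_p$ is a robust retrieval set with probability $pg+\bar pb$. By Lemma 3 and Claim 2, the numbers
$$\rho_i=\int_0^1\Big(\frac gp+\frac{\bar p\,b}{p^2}\Big)dp$$
have average at most $\rho$ over the records. Finally,
$$\int_0^1g-\theta\rho_i=\int_0^1\left[\Big(1-\frac\theta p\Big)g-\frac{\theta\,\bar p\,b}{p^2}\right]dp.$$
The integrand is nonpositive on $(0,\theta)$, and its integral over $(\theta,1)$ is $\frac12(1-\theta)^2+\Phi_\theta(\mathcal F)$. Average over the records. ∎

### B. A Lower Bound at Every Rate

**Theorem 4.** Every systematic code satisfies $T_{\rm avg}\ge(1+\rho)\big(\sqrt{1+\rho^2}-\rho\big)\,k$.

*Proof.* By (9), $pg'\ge g-b$, that is, $(g/p)'\ge-b/p^2$. Since $g(1)\le1$, we get
$$g(p)-p\le p\int_p^1\frac{b(t)}{t^2}\,dt.$$
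Put $\kappa=\sqrt{1-(1-\theta)^2}\ge\theta$. Exchanging the order of integration and using $0\le b\le1$,
$$\Phi_\theta\le\int_\theta^1\frac{b(t)}{t^2}\left[\frac{(t-\theta)^2}2-\theta(1-t)\right]dt=\int_\theta^1\frac{b(t)}2\Big(1-\frac{\kappa^2}{t^2}\Big)dt\le\frac{(1-\kappa)^2}2.$$
Since $(1-\theta)^2=1-\kappa^2$, Lemma 4 gives $T_{\rm avg}/n\ge\kappa-\theta\rho$. Choose $\theta=1-\rho/\sqrt{1+\rho^2}$. ∎

### C. The Exact Tradeoff for $R\ge4/5$

To match Theorem 3 we must show that $\Phi_\theta\le0$. A family generated by one singleton has $g=p$ and $b=0$, so it attains equality. Any family that does better must have $g>p$ somewhere.

We show that a family with $g>p$ is either often robust or often has several pivotal elements. The first option costs redundancy. The second forces $g$ to grow quickly, so it cannot last long. The tools are two correlation inequalities for the product measure of $A_p$.

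* **Harris [15].** If $\mathcal U$ is up-closed and $\mathcal N$ is down-closed, then $P[\mathcal U\cap\mathcal N]\le P[\mathcal U]\,P[\mathcal N]$.
* **Gladkov [16, Theorem 2.1].** Suppose all subsets are partitioned into families $\mathcal B,\mathcal E_1,\ldots,\mathcal E_N,\mathcal Z$, and every $\mathcal B\cup\mathcal E_a$ is up-closed. Then $P[\mathcal B]\,P[\mathcal Z]\ge\sum_{a<a'}P[\mathcal E_a]\,P[\mathcal E_{a'}]$.

Define the normalized excess of $g$ over $p$, and a potential function, by
$$\delta(p)=\frac{(g(p)-p)_+}{\bar p}\in[0,1],\qquad V(\delta)=\frac58\delta^2+\frac14\delta^3.$$

**Lemma 5.** At every $p\in(0,1)$ with $\delta(p)>0$,
$$p\,\bar p\;\frac{d}{dp}V(\delta(p))\ \ge\ (1-2\bar p)\,\delta+2V(\delta)-3b.$$

*Proof.* Let $\mathcal B$ be the family of robust sets, and let $\mathcal E_a=\{A\in\mathcal F:J(A)=\{a\}\}$. Each $\mathcal B\cup\mathcal E_a$ is up-closed. Write
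$$s_a=P[\mathcal E_a],\qquad s=\sum_as_a,\qquad\beta=\frac b\delta,\qquad\mu=\frac{s+2b}{1+\delta}.$$

*Step 1: growth of $\delta$.* By (9), $pg'\ge s+2(g-b-s)=2g-(1+\delta)\mu$. Substitute $g=p+\bar p\,\delta$ and use $g\ge1-\bar p$. This gives
$$p\,\bar p\,\delta'\ \ge\ g+\delta-(1+\delta)\mu\ \ge\ (1+\delta)(1-\mu)-\bar p.\tag{10}$$

*Step 2: a quadratic constraint.* The family $\mathcal N_a=\{A:A\setminus\{a\}\notin\mathcal F\}$ is down-closed, and $P[\mathcal N_a]\le(1-g)/\bar p=1-\delta$. Its intersection with $\mathcal B\cup\mathcal E_a$ is $\mathcal E_a$. By Harris's inequality, $s_a\le(s_a+b)(1-\delta)$, that is, $s_a\le(1-\delta)\beta$. Gladkov's inequality now gives
$$2b(1-b-s)\ \ge\ s^2-\sum_as_a^2\ \ge\ s^2-(1-\delta)\beta s.$$
Substituting $b=\delta\beta$ and $s=(1+\delta)\mu-2\delta\beta$ turns this into
$$(1+\delta)^2\,\mu(\mu-\beta)\le2\delta\,\beta(1-\beta).\tag{11}$$

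*Step 3: two linear consequences.* We claim that
$$\mu-3\beta\le\tfrac1{20},\qquad4\mu-3\beta\le\tfrac54.\tag{12}$$
If $\beta\ge1$, then $s+b\le1$ gives $\mu\le\frac{1+\delta\beta}{1+\delta}\le\frac{1+\beta}2$, and both inequalities follow.

If $\beta<1$, then (11) and $4\delta\le(1+\delta)^2$ give $2\mu(\mu-\beta)\le\beta(1-\beta)$. With $\xi=\mu-\frac12$ and $\zeta=\mu-\beta+\frac12$, this reads $\xi^2+\zeta^2\le\frac12$. By the Cauchy–Schwarz inequality,
$$\mu-3\beta=-2\xi+3\zeta-\tfrac52\le\sqrt{13/2}-\tfrac52<\tfrac1{20},$$
$$4\mu-3\beta=\xi+3\zeta-1\le\sqrt5-1<\tfrac54.$$

*Step 4: conclusion.* Let $\gamma=\frac14(1+\delta)(5+3\delta)\in[1,4]$, so that $(1+\delta)V'(\delta)=\gamma\delta$. A convex combination of the inequalities (12) gives $\gamma\mu-3\beta\le\frac1{20}+\frac25(\gamma-1)$. Hence
$$\gamma(1-\mu)+3\beta\ \ge\ \frac{11}{10}+\frac65\delta+\frac9{20}\delta^2\ \ge\ 1+\frac54\delta+\frac12\delta^2\ =\ 1+\frac{2V(\delta)}\delta,\tag{13}$$
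where the second inequality uses $\delta+\delta^2\le2$. Multiply (10) by $V'(\delta)$, and note that $0\le V'(\delta)\le2\delta$. Using (13),
$$p\,\bar p\,V'(\delta)\,\delta'\ \ge\ \gamma\delta(1-\mu)-2\bar p\,\delta\ \ge\ \delta+2V(\delta)-3b-2\bar p\,\delta.\qquad∎$$

**Theorem 5.** Every systematic code of rate $R\ge4/5$ satisfies
$$T_{\rm avg}\ \ge\ T^*(R)\,k=\Big(1-\tfrac12\rho^2(1-\rho)\Big)k.$$

*Proof.* Take $\theta=1-\rho\ge3/4$. We show that $\Phi_\theta(\mathcal F)\le0$ for every $\mathcal F$. This is trivial for $\theta=1$, so assume $\theta<1$.

For $\theta\le p\le1$ we have $0\le p(p-\theta)/\theta\le(4p-3)/3=(1-4\bar p)/3$. Therefore
$$\Phi_\theta(\mathcal F)\le\frac\theta3\int_\theta^1\frac{\bar p}{p^2}\Big[(1-4\bar p)\,\delta-3b\Big]dp.$$
Since $V'(0)=0$, the function $V(\delta(p))$ is continuously differentiable on $(0,1)$, and its derivative vanishes where $\delta=0$. Also,
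$$\Big(\frac{\bar p^{\,2}}p\Big)'=-\frac{\bar p\,(1+p)}{p^2}\ge-\frac{2\bar p}{p^2}.$$
Where $\delta>0$, Lemma 5 therefore gives
$$\frac{\bar p}{p^2}\Big[(1-4\bar p)\,\delta-3b\Big]\le\frac{d}{dp}\left[\frac{\bar p^{\,2}}p\,V(\delta(p))\right].$$
Where $\delta=0$, the same inequality holds because its left side is nonpositive and its right side is zero.

As $V$ is bounded, the right side integrates over $(\theta,1)$ to $-\frac{(1-\theta)^2}\theta V(\delta(\theta))\le0$. So $\Phi_\theta\le0$, and Lemma 4 gives
$$\frac{T_{\rm avg}}n\ge1-\theta\rho-\frac{(1-\theta)^2}2=1-\rho+\frac{\rho^2}2.$$
The result follows from (4). ∎

The function (4) increases with $R$ on $[4/5,1]$. Combining Theorems 3 and 5 thus gives the exact tradeoff.

**Corollary 1.** Fix a prime power $q$ and a rate $4/5\le R<1$. Consider all systematic codes over an alphabet of size $q$, linear or not, with any strand length and with rate at least $R$. Over these codes,
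$$\inf\frac{T_{\max}}k=\inf\frac{T_{\rm avg}}k=1-\frac12\rho^2(1-\rho),\qquad\rho=\frac1R-1.$$

For example, at rate $4/5$ the largest saving that systematic coding can approach is exactly $3/128$ of the reads.

## VII. Conclusion

For the noiseless uniform channel, the curve $T^*(R)$ bounds every scalar linear code from below and is approached by array codes for short records. For $R\ge4/5$, it is the exact optimum among all systematic codes for short records. The two retrieval models are different: at rate $1/2$, short records can be served with fewer than $0.896k$ reads, whereas systematic scalar linear codes need more than $0.915k$. Several questions remain open.

1. Does Theorem 5 hold below rate $4/5$, or for codes that are not systematic? At rate $2/3$, Theorems 3 and 4 leave a gap of less than $1.2\%$ for systematic codes.
2. What is the exact strand tradeoff? At rate $1/2$, the optimum for systematic scalar linear codes lies between $0.915$ and $0.946$.
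3. How many records must a strand hold in order to come within a given distance of $T^*(R)$?
4. How does the tradeoff change under noisy reads or nonuniform sampling?
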